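# Beyond the Eclipse on Tiles: Sharp Thresholds for Linear and Polynomial Classification of Large Convex Sets after Quantisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dithered quantised Gaussian embedding can keep two convex classes disjoint while no hyperplane separates their signatures. We locate, with its leading constant, the embedding dimension at which such a hyperplane appears. We let the ambient dimension $n$ grow, with a resolution $\delta$ exceeding the separation $\sigma$ by a factor between $\log^2 n$ and a power of $n$. The classes have polynomially bounded size, and their facing parts have entropies $H_1,H_2\gg n\log\log n$ at scale $\delta$. The threshold is then $\frac16(\delta/\sigma)^2(\sqrt{H_1}+\sqrt{H_2})^2$. If moreover the classes are point reflections of each other and $\delta/\sigma\le n^{1/8-\epsilon}$, then below this threshold every polynomial classifier of degree up to $\exp(cH_1/n)$ fails too. For such pairs and coarser quantisers, the threshold of each fixed degree decreases by explicit steps. For two equal Euclidean balls, we also find the linear threshold up to logarithms in a wider range of radii.

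## I. Introduction

Quantised random embeddings replace a signal $x\in\mathbb R^n$ by a discrete *signature*, on which a learning task is then expected to run. The standard construction is

$$\mathsf A(x):=\mathcal Q_\delta(\Phi x+\xi),\tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$ has independent standard Gaussian entries, $\mathcal Q_\delta(t):=\delta\lfloor t/\delta\rfloor$ acts entrywise, and the dither $\xi$ is uniform on $[0,\delta)^m$ and independent of $\Phi$.

Cambareri, Xu and Jacques [1] asked when two convex classes $\mathcal C_1,\mathcal C_2$ at distance $\sigma$ have disjoint images under (1). Their purpose was to show that generic learning algorithms can work on the signatures. For the linear embeddings of Bandeira *et al.* [2], disjointness is enough, since disjoint compact convex images are separated by a hyperplane. Quantised images, however, are not convex. Their convex hulls may overlap when they are disjoint, and then no linear classifier is exact, however it is trained.

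We therefore ask when a linear or polynomial classifier can be exact on the signatures. After recalling the disjointness problem in Sec. II-A, we answer in Sec. II-B for classes that are large at scale $\delta$, when $\kappa:=\delta/\sigma\ge\log^2n$ and all parameters are polynomial in $n$. For instance, take two balls of radius $r$, with $r\sigma/\delta^2$ a positive power of $n$.

- A separating hyperplane appears at $m\sim\frac13n\kappa^2\log(r\sigma/\delta^2)$, although $O(n\kappa\log n)$ measurements already make the images disjoint.
- If $\kappa\le n^{1/8-\epsilon}$, the least degree of an exact classifier jumps at this threshold, from at least a power of $n$ down to $1$.
- As $\kappa$ crosses $n^{1/8},n^{1/4},n^{5/16},\dots$, the degrees $3,5,7,\dots$ become useful in turn.

Sec. II-C also treats smaller balls, with $\sigma\log^{10}n\le\sqrt{r\sigma}\le\delta$. Their linear threshold is $n\delta\sqrt r/\sigma^{3/2}$ up to logarithms.

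*Notation:* We write $\ell:=\log n$, $\|\cdot\|$ for Euclidean and operator norms, $\mathbb B$ for the unit ball, $\phi_i^\top$ for the rows of $\Phi$, and $\Phi^\dagger$ for its pseudo-inverse. The covering number of $\mathcal K$ by balls of radius $t$ is $N(\mathcal K,t)$, and its Gaussian mean width is $w(\mathcal K)$. All objects depend on $n\to\infty$, and *w.h.p.* means with probability tending to one. The constants $C,c>0$, and those in $\lesssim$, may change between lines and depend on the fixed parameters $\gamma,\epsilon,d$ below. The standard Gaussian and concentration inequalities that we use are in [16].

*Relation to Prior Work:* The sufficient condition for disjointness in [1] has order $n\kappa^2\log n$ in the example above. Consistency bounds [3] reduce it to $n\kappa\log n$. Linear reconstruction is classically known to be slower than consistent reconstruction in mean square error [4]. That is a statement about averages, and does not decide whether a classifier fitted to the realised $(\Phi,\xi)$ can be exact. Later lower bounds concern a fixed statistic, the Hamming distance [5], or all decoders at once [6]. For random ReLU networks, widths sufficient for linear separation appear in [7]–[9], and [9] gives a lower bound for a particular family of sets. We know of no earlier sharp threshold for linear separability under (1), nor of a degree lower bound for exact classification.

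We borrow several ideas. Dyer, Füredi and McDiarmid [10] described the convex hull of independent random points by a large deviation rate. We use a similar principle with only approximate pairwise independence. Caps are compared with symmetric subsets as in [11], [15]. Matching moments is the usual dual certificate against polynomial threshold functions [12], and Legendre corrections are used to match moments in [13]. The constant $\mathcal I_d$ below is a moment-based Fisher information in the sense of [14].

## II. Quantised Random Embeddings and Exact Classification

### A. The Quantised Eclipse Problem

Throughout, $\mathcal C_1,\mathcal C_2\subset\mathbb R^n$ are compact convex sets at distance $\sigma>0$. For some fixed $\gamma>0$, we assume

$$\log^2n\le\kappa\le n^\gamma,\qquad \operatorname{diam}(\mathcal C_1\cup\mathcal C_2)\le n^\gamma\delta.\tag{2}$$

The problem of [1] is to make $\mathsf A(\mathcal C_1)\cap\mathsf A(\mathcal C_2)$ empty. We recall the following bound for comparison only.

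**Proposition 1** (from [3, Thm. 1]). *Under (2), if $m\ge C\kappa n\log n$, then $\mathsf A(\mathcal C_1)\cap\mathsf A(\mathcal C_2)=\emptyset$ w.h.p.*

### B. The Quantised Classification Problem

**Problem 1.** *Let $\mathsf S_D$ be the event that some real polynomial of degree at most $D$ is positive on $\mathsf A(\mathcal C_1)$ and negative on $\mathsf A(\mathcal C_2)$. Find the smallest $m$ for which $\mathsf S_D$ holds w.h.p.*

The polynomial may depend on $\Phi$, $\xi$ and the classes, and no margin is required. The probability of $\mathsf S_D$ increases with $m$ and $D$. Thanks to the dither, it is unchanged by a common translation of the classes, so we may keep them within $n^\gamma\delta\,\mathbb B$.

The answer depends on the parts of the classes that face each other. Call a compact convex set $\mathcal M=-\mathcal M$ a *patch* of $\mathcal C_k$ if $x+\mathcal M\subset\mathcal C_k$ for some $x$ within distance $2\sigma$ of the other class. Let

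$$H_k:=\sup\{\log N(\mathcal M,\delta):\ \mathcal M\text{ is a patch of }\mathcal C_k\},\qquad k=1,2,$$

and let $H_0$ be the same supremum over the patches common to both classes. All three are $O(n\ell)$. They coincide when $\mathcal C_2$ is a point reflection of $\mathcal C_1$, *e.g.*, for two balls of equal radius in any norm. We call $H_k$ *large* if $H_k/(n\log\log n)\to\infty$.

In the lemmata and in the proof of Prop. 2, we rescale so that $\delta=1$. Let $U$ be uniform on $I:=[-\frac12,\frac12]$, and write

$$Y(x):=\mathsf A(x)-\xi+\tfrac12\mathbf 1=\Phi x+e(x).$$

For fixed $x$, the error $e(x)$ is uniform on $I^m$ and independent of $\Phi$. Separating the images under $Y$ is equivalent to separating them under $\mathsf A$.

Let $P_j$ be the orthonormal Legendre polynomials of $U$, so that $\sup_I|P_j|=\sqrt{2j+1}$. The number $\Delta_j:=\mathbb EP_j'(U)=P_j(\frac12)-P_j(-\frac12)$ equals $2\sqrt{2j+1}$ for odd $j$ and vanishes for even $j$. Hence, for odd $d$,

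$$\mathcal I_d:=\sum_{j\le d}\Delta_j^2=\sum_{j\le d+1}\Delta_j^2=2(d+1)(d+2).$$

We need five lemmata, proved in the Appendix, in which $2\le m\le n^C$ and $n$ is large. The first two serve to construct a classifier.

**Lemma 1.** *There is $u\in\mathbb B$ with $u^\top(x_1-x_2)\ge(1-2/\ell)\sigma$ on $\mathcal C_1\times\mathcal C_2$, whose caps*

$$\mathcal T_1:=\{x\in\mathcal C_1:u^\top x\le\min_{y\in\mathcal C_1}u^\top y+\ell\sigma\},\qquad \mathcal T_2:=\{x\in\mathcal C_2:u^\top x\ge\max_{y\in\mathcal C_2}u^\top y-\ell\sigma\}$$

*satisfy $\log N(\mathcal T_k,1)\le H_k+Cn\log\ell$.*

**Lemma 2.** *Fix $\Phi$ with $\|\Phi\|\le n^C$, a vector $v\in\mathbb R^m$, and a polynomial $f$ not depending on $n$, with $\mathbb Ef(U)=0$. Let $Z(x):=\sum_iv_if(e_i(x))$. With probability at least $1-e^{-n\ell}$, for all $x,x'\in n^C\mathbb B$,*

$$|Z(x)|\lesssim\|v\|\sqrt{n\ell},\tag{3}$$

$$|Z(x)-Z(x')|\lesssim\|v\|_\infty\Big(\sqrt{n\ell\,\|\Phi(x-x')\|_1}+n\ell\Big).\tag{4}$$

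The next lemma shows that, by reweighting the points of a large class, one can give their quantisation errors a prescribed product law.

**Lemma 3.** *Let $\Phi=\Phi_0+G\Gamma$, with $\Phi_0,\Gamma$ fixed and $G$ standard Gaussian. Given a probability measure $\nu$ on $\mathbb R^n$ and $s^2\ge\log m$, put $\beta:=\nu^{\otimes2}\{\|\Gamma(x-x')\|\le s\}$. Let $W=\prod_i\rho_i$ be a product density on $I^m$ with $\|\rho_i-1\|_\infty\le\theta<1$, and put $V:=\frac12\sum_i\int_I(\rho_i-1)^2$. Then, for measurable $|f|\le1$, $T>0$ and $0<\lambda\le1$,*

$$\mathbb E\Big|\int f(x,e(x))W(e(x))\,d\nu-\iint f(x,t)W(t)\,dt\,d\nu\Big|\lesssim\sqrt{\beta e^T}+e^{-s^2}+e^{\lambda\left(\frac{1+\lambda}{1-\theta}V-T\right)}.$$

The fourth supplies the laws to be prescribed. Its last part adjusts all the higher moments by means of rare, large values, which we call *spikes*.

**Lemma 4.** *Fix an odd $d$. Let $J\ge1$, and let $1/m\le\bar b\le c$ with $c$ small enough.*

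*(a) For $|b|\le\bar b$, there is a variable $E_b$ with a density $\rho_b$ on $I$ such that $E_b+b$ and $U$ share their first $d+1$ moments. Moreover, $\|\rho_b-1\|_\infty\lesssim|b|$ and $\int_I(\rho_b-1)^2=\mathcal I_db^2(1+O(|b|))$.*

*(b) Let $E$ have a density $\rho\ge\frac34$ on $I$, and let $|a|\le cJ^{-4}$. There is a variable $E'$ with a density $\rho'$ on $I$ such that $\|\rho'-\rho\|_\infty\lesssim J^4|a|$, and $E'+a$ and $E$ share their first $J$ moments.*

*(c) Let $|b_1|,|b_2|\le\bar b$ and $R:=CJ^3(m\bar b)^{1/(d+2)}$. There are variables $\zeta_1,\zeta_2\in[-R,R]$, each non-zero with probability $1/m$, such that the sums of independent terms $E_{b_k}+b_k+\zeta_k$, $k=1,2$, share their first $J$ moments.*

The last lemma turns approximate equality of moments into an exact obstruction.

**Lemma 5.** *For every $C$ there is $C'$ with the following property. For $k=1,2$, let $\mu_k$ be a positive measure on $[-n^C,n^C]^m$, and let $X_k,X_k'$ be independent random vectors in this cube. Assume that:*

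- *$X_1+X_1'$ and $X_2+X_2'$ have the same moments up to degree $D$;*
- *the entries of $X_1'$ are independent, with laws dominating a quarter of Lebesgue measure on $[-\frac14,\frac14]$;*
- *each moment of $\mu_k$ of degree at most $2D$ is within $n^{-C'D}$ of that of $X_k+X_k'$.*

*Then no polynomial of degree at most $D$ is positive $\mu_1$-a.e. and negative $\mu_2$-a.e.*

We can now state the main result. For odd $d$, put

$$m_d(H,H'):=\frac{\kappa^2(\sqrt H+\sqrt{H'})^2}{(d+1)(d+2)},\qquad \alpha_d:=\frac{d-2}{2(d+1)}.$$

**Proposition 2.** *Assume (2), and fix $0<\epsilon<\frac1{10}$ and an odd $d\ge1$.*

*(i) Let $H_1,H_2$ be large and $\kappa\ge n^{\alpha_d+\epsilon}$, which is automatic for $d=1$. If $m\ge(1+\epsilon)m_d(H_1,H_2)$, then $\mathbb P[\mathsf S_d]\to1$.*

*(ii) Let $H_1,H_2$ be large. If $m\le(1-\epsilon)m_1(H_1,H_2)$, then $\mathbb P[\mathsf S_1]\to0$.*

*(iii) Let $H_0$ be large. If $m\le(1-\epsilon)m_d(H_0,H_0)$, then $\mathbb P[\mathsf S_{d+1}]\to0$. If in addition $\kappa\le n^{\alpha_{d+2}-\epsilon}$, then $\mathbb P[\mathsf S_D]\to0$ for $D=\lfloor\exp(c_0H_0/n)\rfloor$, where $c_0=c_0(\gamma,\epsilon,d)>0$.*

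*Proof of Prop. 2(i).* By monotonicity, take $m=\lceil(1+\epsilon)m_d(H_1,H_2)\rceil$. Then $m\le n^C$, $n/m=o(\sigma^2)$ and $\sigma\le\ell^{-2}$. Take $u$ from Lemma 1 and put $b:=\Phi u$. W.h.p.,

$$\|\tfrac1m\Phi^\top\Phi-\mathrm{Id}\|\lesssim\sqrt{n/m},\qquad\|b\|_\infty\lesssim\sqrt\ell,$$

and, if $d\ge3$, Chevet's inequality gives $\|\Phi\|_{2\to d}\lesssim\sqrt n+m^{1/d}$. Fix such a $\Phi$.

The polynomial $g:=\mathcal I_d^{-1}\sum_{j\le d}\Delta_jP_j$ satisfies $\mathbb Eg(U)=0$, $\mathbb Eg'(U)=1$ and $\mathbb Eg(U)^2=1/\mathcal I_d$. Our classifier is, up to an additive constant,

$$p(y):=u^\top\Phi^\dagger y+\frac1m\sum_ib_i\,g\big((y-\Phi\Phi^\dagger y)_i\big).$$

With $z:=\Phi^\dagger e(x)$, it takes the value

$$p(Y(x))=u^\top x+u^\top z+\frac1m\sum_ib_i\,g(e_i(x)-\phi_i^\top z).$$

Let $\omega$ range over a $\frac12$-net of the unit sphere with at most $5^n$ points. Apply (3) to $f(t)=t$ with $v=\Phi\omega$, and to $f=g'-1$ with $v_i=b_i\phi_i^\top\omega$. W.h.p., uniformly on both classes,

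$$\|z\|\lesssim\sigma\sqrt\ell,\qquad\Big\|\frac1m\sum_ib_ig'(e_i(x))\phi_i-u\Big\|\lesssim\sigma\ell.$$

Now expand $g$ around $e_i(x)$. The first-order term cancels $u^\top z$ up to $O(\sigma^2\ell^{3/2})=o(\sigma)$. The remainder vanishes if $d=1$. Otherwise it is at most a constant times

$$\frac{\sqrt\ell}{m}\big(\|\Phi z\|^2+\|\Phi z\|_d^d\big)\lesssim\sigma^2\ell^{3/2}+\ell^{(d+1)/2}\sigma^{d+2}n^{(d-2)/2}=o(\sigma),$$

because $\sigma\le n^{-\alpha_d-\epsilon}$. Therefore

$$p(Y(x))=u^\top x+Z(x)/m+o(\sigma),\qquad Z(x):=\sum_ib_ig(e_i(x)).$$

By (3), $|Z|/m\lesssim\sigma\sqrt\ell=o(\ell\sigma)$. So the minimum of $p\circ Y$ on $\mathcal C_1$ and its maximum on $\mathcal C_2$ are attained on the caps.

By Lemma 1, $\mathcal T_k$ has an $\ell^{-2}$-net with at most $e^{(1+o(1))H_k}$ points. At each of them, $Z$ has variance at most $(1+o(1))m/\mathcal I_d$ and summands of size $O(\sqrt\ell)$. Bernstein's inequality and a union bound give, w.h.p. on this net,

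$$|Z|/m\le\sqrt{2H_k/(m\mathcal I_d)}+o(\sigma).$$

By (4), passing to the whole cap costs $O(\sqrt{n/m}+n\ell^{3/2}/m)=o(\sigma)$. Hence

$$\min_{\mathcal C_1}p\circ Y-\max_{\mathcal C_2}p\circ Y\ge\sigma\Big(1-\sqrt{m_d(H_1,H_2)/m}-o(1)\Big)>0.\qquad\blacksquare$$

*Proof of Prop. 2(ii) and (iii).* We construct measures on $Y(\mathcal C_1)$ and $Y(\mathcal C_2)$ to which Lemma 5 applies. Let $D$ be the degree to be excluded. Put $d=1$ and $h_k:=H_k$ in (ii), and $h_k:=H_0$ in (iii). By monotonicity, take $m=\lfloor(1-\epsilon)m_d(h_1,h_2)\rfloor$.

Choose $c_0\le\epsilon/8$ so small that $D\le n^{\epsilon/10}$. Set $J:=2D$ and $s^2:=C_0D\ell$. The constant $C_0$ is chosen last, and the exponents written $C$ do not depend on it. Write $\Phi=(G'+G)/\sqrt2$ with independent standard Gaussian matrices.

*Step 1: many points near the gap.* Choose patches $\mathcal M_k$ with $\log N(\mathcal M_k,1)\ge h_k-1$, taking $\mathcal M_1=\mathcal M_2=\mathcal M$ in (iii). Each patch comes with a pair in $\mathcal C_1\times\mathcal C_2$ at distance at most $2\sigma$. Average these two pairs, with weight $1/\ell$ each, with a closest pair. This gives points $\bar x_k$ such that

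$$\bar x_k+\mathcal M_k/\ell\subset\mathcal C_k,\qquad\|\bar x_1-\bar x_2\|\le(1+2/\ell)\sigma.$$

Place the origin on the segment between them, with $\|\bar x_k\|$ proportional to $\sqrt{h_k}$. The vectors $b_k:=\Phi\bar x_k$ are then collinear, and w.h.p.

$$\|b_k\|_\infty\le\bar b:=C\sigma\sqrt\ell,\qquad\tfrac12\mathcal I_d\|b_k\|^2\le(1-\epsilon+o(1))h_k.\tag{5}$$

A maximal $1$-separated subset of $\mathcal M_k/(2\ell)$ has at least $e^{h_k}(C\ell)^{-n}$ points. Let $\nu_k$ be the law of a uniform point of this subset multiplied by a random sign, with $\nu_1=\nu_2$ in (iii).

Let $\Pi$ be any orthogonal projection of corank at most two. For each $x'$, the set $\{x\in n^\gamma\mathbb B:\|\Pi(x-x')\|\le\sqrt2s\}$ is covered by $n^C(Cs)^n$ balls of radius $\frac13$. Also $n\log(Cs)\le(\epsilon/16+o(1))h_k$. So the parameter of Lemma 3, for $\Gamma=\Pi/\sqrt2$ and any translate of $\nu_k$, satisfies

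$$\beta\le e^{-(1-\epsilon/8)h_k}.\tag{6}$$

*Step 2: creating spikes inside the classes.* This step is needed only for the last assertion of (iii). In the other cases, set $\zeta=0$, $z(0)=0$ and $a(0)=0$, and call this $\zeta$ admissible.

For $t\ge1$ and $x\in\mathcal M$, convexity and symmetry give $\mathcal M\cap(x+2t\mathbb B)\subset x+2t(\mathcal M\cap\mathbb B)$. Hence $N(\mathcal M,t)\le N(\mathcal M,2t)\,N(\mathcal M\cap\mathbb B,\frac12)$. Iterating over $O(\ell)$ scales and using Sudakov's inequality, we get

$$w(\mathcal M\cap\mathbb B)\gtrsim\sqrt{H_0/\ell}\gg\sqrt{n/\ell}.$$

Let $g_i'$ be the $i$-th row of $G'$. Take a maximiser of $g_i'^\top z$ over $\mathcal M\cap\mathbb B$, and rescale it to a vector $z_i$ with $g_i'^\top z_i=\sqrt2$. Given $g_i'$, each $\phi_j^\top z_i-1_{i=j}$ is a centred Gaussian of variance at most $\|z_i\|^2$. By Gaussian concentration, w.h.p. for all $i,j$,

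$$z_i\in\sqrt{\ell/n}\,(\mathcal M\cap\mathbb B),\qquad|\phi_j^\top z_i-1_{i=j}|\lesssim\ell/\sqrt n.\tag{7}$$

For $\zeta\in\mathbb R^m$, put $z(\zeta):=\sum_i\zeta_iz_i$ and $a(\zeta):=\Phi z(\zeta)-\zeta$. Call $\zeta$ *admissible* if

$$z(\zeta)\in\mathcal M/(2\ell),\qquad\|a(\zeta)\|_\infty\le\sigma/(\ell J^4).$$

For class $k$, draw the entries of $\zeta$ independently, the $i$-th one from the $k$-th law of Lemma 4(c) applied to $(b_{1,i},b_{2,i})$. Since $m\bar b\lesssim\kappa n\ell^{3/2}$ and $\kappa\le n^{\alpha_{d+2}-\epsilon}$,

$$\frac{\ell J^4}{\sigma}\cdot\frac{s^2R\,\ell}{\sqrt n}\le D^8\ell^C\big(\kappa^{d+3}n^{-d/2}\big)^{1/(d+2)}\le D^8\ell^Cn^{-\epsilon}\to0.$$

Thus, on (7), every draw with at most $s^2$ non-zero entries is admissible. The remaining draws have probability at most $1/\lceil s^2\rceil!\le e^{-s^2}$.

*Step 3: reweighting.* For admissible $\zeta$, let $W_{k,\zeta}$ be the product of the densities given by Lemma 4(b) for $\rho=\rho_{b_{k,i}}$ and $a=a_i(\zeta)$. Without spikes these densities equal $\rho_{b_{k,i}}$. With spikes they differ from it by $O(\sigma/\ell)$, while $m\sigma^2\lesssim h_k$. In both cases, (5) and Lemma 4(a) give, in the notation of Lemma 3,

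$$\theta=o(1),\qquad V\le(1-\epsilon+o(1))h_k.\tag{8}$$

For $x$ in the support of $\nu_k$, the point $x_\zeta:=\bar x_k+z(\zeta)+x$ lies in $\mathcal C_k$. Define a positive measure $\mu_k$ on $Y(\mathcal C_k)$ by

$$\int F\,d\mu_k:=\mathbb E_\zeta\Big[1_{\zeta\text{ admissible}}\int F(Y(x_\zeta))\,W_{k,\zeta}(e(x_\zeta))\,d\nu_k(x)\Big].$$

Here $Y(x_\zeta)=\Phi x+y$, where $y:=b_k+\zeta+a(\zeta)+e(x_\zeta)$.

*Step 4: computing the moments.* Condition on $G'$ and $G\bar x_1$, assuming (5). This fixes $b_1,b_2$, the $z_i$ and the law of $\zeta$. For a fixed $\zeta$, condition further on $Gz(\zeta)$. This fixes $a(\zeta)$, the admissibility of $\zeta$, and $W_{k,\zeta}$. What remains of $\Phi$ has the form required in Lemma 3, with $\Gamma=\Pi/\sqrt2$ and $\Pi$ the projection onto $\{\bar x_1,z(\zeta)\}^\perp$.

Take $T=(1-\epsilon/4)h_k$ and $\lambda=\epsilon/4$. By (6) and (8), the bound of Lemma 3 is $O(e^{-ch_k}+e^{-s^2})$. This is $O(n^{-C_0D})$, as $D\ell=o(h_k)$.

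There are at most $n^{CD}$ monomials in $(x,y)$ of degree at most $2D$, each bounded by $n^{CD}$. Apply the lemma to each, integrate over $\zeta$, and use Markov's inequality. W.h.p., all their weighted integrals can then be computed, within $n^{(C-C_0)D}$, as if $e(x_\zeta)$ were drawn from $W_{k,\zeta}$ independently of $x$.

In that computation, Lemma 4(b) lets us replace $a_i(\zeta)+e_i$ by $E_{b_{k,i}}$ without changing any of these moments. By Step 2, dropping the admissibility constraint then costs at most $n^{CD}e^{-s^2}$. Finally, expanding a monomial in $\Phi x+y$ multiplies the errors by at most $n^{CD}$, w.h.p. So the moments of $\mu_k$ up to degree $2D$ are within $n^{(C-C_0)D}$ of those of $X_k+X_k'$, where

$$X_k:=\Phi x\quad(x\sim\nu_k),\qquad X_k':=\big(E_{b_{k,i}}+b_{k,i}+\zeta_i\big)_{i\le m},$$

and all the variables are independent given $\Phi$.

In (ii), both sums have mean zero. In (iii), $X_1$ and $X_2$ have the same law, and $X_1',X_2'$ have the same moments up to degree $D$ by Lemma 4(a) or 4(c). The law of each entry of $X_1'$ dominates $\frac34(1-\frac1m)$ times Lebesgue measure on $[-\frac14,\frac14]$. For $C_0$ large enough, Lemma 5 excludes $\mathsf S_D$. $\blacksquare$

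Parts (i) and (ii) give the linear threshold $\frac16\kappa^2(\sqrt{H_1}+\sqrt{H_2})^2$ without any symmetry assumption. For $d=1$ the classifier in (i) reduces to $u^\top\Phi^\dagger y$. To first order, no trained hyperplane needs fewer measurements than this least-squares rule.

When $H_0=H_1=H_2=H$ is large, Prop. 2 also settles each fixed degree $D$. Let $\kappa=n^{\alpha+o(1)}$ with $\alpha\notin\{\alpha_3,\alpha_5,\dots\}$. Then $\mathsf S_D$ has a sharp threshold at

$$m\sim\frac{4\kappa^2H}{(d+1)(d+2)},\qquad d:=\max\{j\text{ odd}:\ j\le D,\ \alpha_j<\alpha\}.$$

The first steps are as follows.

| Range of $\alpha$ | $[0,\frac18)$ | $(\frac18,\frac14)$ | $(\frac14,\frac5{16})$ | $(\frac5{16},\frac7{20})$ |
|---|---|---|---|---|
| Highest useful degree | $1$ | $3$ | $5$ | $7$ |
| Its threshold divided by $\kappa^2H$ | $2/3$ | $1/5$ | $2/21$ | $1/18$ |

### C. The Case of Two Euclidean Balls

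Let $\mathcal C_k$ be a ball of radius $r_k\ge\sigma$. A point of $\mathcal C_k$ within $2\sigma$ of the other ball is at least $r_k-\sigma$ from the centre of $\mathcal C_k$. Every patch therefore lies in $\sqrt{2r_k\sigma}\,\mathbb B$. Conversely, the $(n-1)$-dimensional disc of radius $\sqrt{r_k\sigma}$ orthogonal to the line of centres is a patch. So $H_k=\frac n2\log(r_k\sigma/\delta^2)+O(n)$ when $r_k\sigma\ge\delta^2$.

For equal radii with $\log(r\sigma/\delta^2)\gg\log\log n$, the linear threshold is thus $\frac13n\kappa^2\log(r\sigma/\delta^2)$. The degree excluded in Prop. 2(iii) is then at least $(r\sigma/\delta^2)^c$. The same lemmata also handle smaller balls, at the price of logarithms.

**Proposition 3.** *Let $\mathcal C_1,\mathcal C_2$ be balls of equal radius $r$ satisfying (2), and assume $L:=\min\{\delta,\sqrt{r\sigma}\}\ge\sigma\ell^{10}$. Then $\mathbb P[\mathsf S_1]\to1$ if $m\ge\ell^3n\delta L/\sigma^2$, and $\mathbb P[\mathsf S_1]\to0$ if $m\le\ell^{-14}n\delta L/\sigma^2$.*

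*Proof of Prop. 3.* Put the centres at $\pm(r+\sigma/2)u$ with $\|u\|=1$. In each part, take $m$ equal to the stated bound, up to rounding.

*Sufficiency.* Let $\delta=1$ and $v:=(\Phi^\dagger)^\top u$. The direction of $v$ is uniform and $\|v\|\lesssim m^{-1/2}$ w.h.p., so $\|v\|_\infty\lesssim\sqrt\ell/m$ w.h.p. By Lemma 2, on both balls,

$$|v^\top(Y(x)-Y(0))-u^\top x|\lesssim\ell\sqrt{\frac{n\min\{1,\|x\|\}}m}+\frac{n\ell^{3/2}}m=o\Big(\sigma+\frac{\|x\|^2}r\Big).$$

Here we used $\sqrt{\min\{1,\|x\|\}}\le\sqrt L\,(1+\|x\|^2/(r\sigma))$. Since $\pm u^\top x\ge\frac13(\sigma+\|x\|^2/r)$ on the respective balls, $\mathsf S_1$ holds.

*Necessity.* We reweight the errors of an auxiliary, finer quantiser. Rescale so that $\delta$ is an integer and $\ell^3\le L\le2\ell^3$, whence $\sigma\le2\ell^{-7}$. Let $e$ be the error of the quantiser of resolution $1$ with the same $\Phi,\xi$. Call a quantity *negligible* if it is smaller than every fixed power of $1/n$.

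Let $\Pi$ project onto $u^\perp$, and put $\nu:=\mathcal N(0,\ell^2\Pi/n)$, $\bar x_{1,2}:=\pm\frac32\sigma u$ and $b_k:=\Phi\bar x_k$. Then $\bar x_k+x\in\mathcal C_k$ whenever $x\perp u$ and $\|x\|\le L$. W.h.p., $\|b_k\|_\infty\lesssim\sigma\sqrt\ell$.

Let $\tau_i:=\operatorname{dist}(\xi_i,\delta\mathbb Z)$ and $p_i:=\mathbb P[\mathcal N(0,\ell^2)>\tau_i]$. Call row $i$ *active* if $\tau_i\le\lceil C_1\ell^{3/2}\rceil$, where $C_1$ is a large constant. Active rows have $p_i\ge n^{-C_1^2}$, and the others have $p_i\le n^{-C_1^2/2}$. W.h.p. the number of active rows has order $m\ell^{3/2}/\delta$. Activity depends only on $\lfloor\xi\rfloor$ almost surely, so conditioning on it leaves the fractional parts of $\xi$ uniform.

Let $t$ be $0$ or $\pm\sigma$ times an active coordinate vector. On each active row, Lemma 4(b) with $J=\lceil\ell\rceil$ gives a density $\rho_i$ such that, for $E_i\sim\rho_i$, the variables $E_i+b_{k,i}$ and $U+t_i$ share $J$ moments. The product $W$ of these densities has

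$$\theta\lesssim\ell^{9/2}\sigma=o(1),\qquad V\lesssim\ell^9\sigma^2m\ell^{3/2}/\delta=o(n).$$

Put $h(x):=\mathsf A(\bar x_k+x)/\delta$. Let $\chi(x)$ indicate that $\|x\|\le L$ and that all inactive entries of $h(x)$ vanish. Let $y^{k,t}$ be the mean of $h$ under the probability measure proportional to $\chi(x)W(e(\bar x_k+x))\,d\nu(x)$. It lies in the convex hull of $\mathsf A(\mathcal C_k)/\delta$, and its inactive entries are zero. We claim that w.h.p., for all $k,t$ and all active $i$,

$$y_i^{k,t}=\psi_i(t_i)+O(\eta p_i),\qquad\psi_i(a):=\int\Big\lfloor\frac{\phi_i^\top x+\xi_i+a}\delta\Big\rfloor d\nu,\qquad\eta:=mn^{-C_1^2/2}.\tag{9}$$

First, condition on $\Phi u$, and on row $i$ and the inactive rows together with their dithers. Apply Lemma 3 to the other rows with $\Gamma=\Pi$, $s=\ell^{3/4}$, $T=n$ and $\lambda=1$. Since $\beta\le(Cs/\ell)^{n-1}\le e^{-2n}$, removing the factors $\rho_j$, $j\ne i$, from $\int\chi h_iW\,d\nu$ has negligible cost. The same holds for removing $W$ from $\int\chi W\,d\nu$. Markov's inequality makes this simultaneous over the polynomially many $(k,t,i)$.

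Second, w.h.p. the covariance of each pair $(\phi_i^\top x,\phi_j^\top x)$ under $\nu$ is $\ell^2(\mathrm{Id}+O(\sqrt{\ell/n}))$. On $[-\ell^2,\ell^2]^2$, its density is therefore $1+o(1)$ times that of $\mathcal N(0,\ell^2\mathrm{Id})$, even after shifts of size $O(\sigma\sqrt\ell)$. The exterior of this square contributes negligibly, and $\ell^2\ll\delta$. Up to negligible terms, we obtain

$$\int|h_i|\,d\nu\lesssim p_i,\qquad\int|h_ih_j|\,d\nu\lesssim p_ip_j\quad(i\ne j).$$

Thus the normalising mass is $1+O(\eta)$, and removing $\chi$ from $\int\chi h_i\rho_i\,d\nu$ costs $O(\eta p_i)$.

Third, let $q$ be the Gaussian density of $\phi_i^\top x+\xi_i$ under $\nu$. Then

$$\int h_i\rho_i\,d\nu=\sum_{j\in\mathbb Z}\lfloor j/\delta\rfloor\,\mathbb E\,q\big(j+\tfrac12-E_i-b_{k,i}\big),$$

and $\psi_i(t_i)$ is the same sum with $U+t_i$ in place of $E_i+b_{k,i}$. Clipping $\lfloor j/\delta\rfloor$ to $[-1,1]$ has negligible cost. By Taylor's formula and the matching moments, the clipped sums differ by at most $C\|q^{(J+1)}\|_{L^1}/J!\lesssim(C/\ell)^J$, which is negligible. This proves (9).

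The Gaussian tail bound gives $\psi_i'\gtrsim p_i/\ell$ on $[-\sigma,\sigma]$ for active $i$. Given any $v\in\mathbb R^m$, choose an active $i$ maximising $|v_i|p_i$. Let $t$ be supported on $i$, with $t_i=\pm\sigma$ and $t_iv_i\le0$. By (9),

$$v^\top(y^{1,t}-y^{2,0})\le|v_i|\,p_i\,(-c\sigma/\ell+Cm\eta)\le0$$

once $C_1$ is large enough. Hence no hyperplane strictly separates the two images. $\blacksquare$

## III. Conclusion

In the regimes studied here, avoiding an eclipse is not enough for standard classifiers to work on quantised signatures. For large convex classes, exact linear classification has a sharp threshold that is quadratic in $\delta/\sigma$. For point-reflected classes and $\delta/\sigma\le n^{1/8-\epsilon}$, polynomials of very high degree have the same threshold. The quadratic rate of [1], which can be improved for disjointness, is thus the correct rate for these learning tasks.

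Three questions remain open: the sharp constant for degrees $D\ge2$ when $H_0,H_1,H_2$ differ, the sharp constant in Prop. 3 for small balls, and the least degree that classifies exactly below the threshold.

## IV. Appendix

*Proof of Lemma 1.* For $x\in\mathcal C_k$, put $\mathcal M_k(x):=(\mathcal C_k-x)\cap(x-\mathcal C_k)$ and

$$\varrho_k(x):=\tfrac12e^{-H_k/n}\Big(\frac{\operatorname{vol}(\mathcal M_k(x)+\mathbb B)}{\operatorname{vol}\mathbb B}\Big)^{1/n}.$$

This function is concave by the Brunn–Minkowski inequality. Volume comparison gives $N(\mathcal M_k(x),1)\le(4\varrho_k(x))^ne^{H_k}$. It also gives $\varrho_k(x)\le1$ whenever $\mathcal M_k(x)$ is a patch.

Give a pair $(x_1,x_2)\in\mathcal C_1\times\mathcal C_2$ the weight $\sigma/\|x_1-x_2\|$ and average it with a closest pair $(x_1^*,x_2^*)$. The resulting points are at most $2\sigma$ apart, so concavity yields $\sigma\varrho_k(x_k)\le\|x_1-x_2\|$. Consequently,

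$$\max_{u\in\mathbb B}u^\top(x_1-x_2)\ge\sigma\Big(1-\frac2\ell+\frac{\varrho_1(x_1)+\varrho_2(x_2)}\ell\Big).$$

The right side is concave. By the minimax theorem, one $u\in\mathbb B$ satisfies this inequality for all pairs. For $x\in\mathcal T_1$ we have $u^\top(x-x_2^*)\le(1+\ell)\sigma$, so $\varrho_1\le2\ell^2$ on $\mathcal T_1$.

Now work in the affine hull of $\mathcal T_1$, of dimension $n'\le n$. As in [15], the average over $x\in\mathcal T_1$ of the volume of $(\mathcal T_1-x)\cap(x-\mathcal T_1)$ is $2^{-n'}\operatorname{vol}\mathcal T_1$. Choose $x$ for which this set $\mathcal M$ has at least that volume. Since $\mathcal T_1+\mathcal M/2$ lies in a translate of $\frac32\mathcal T_1$, a maximal packing argument covers $\mathcal T_1$ by $6^{n'}$ translates of $\mathcal M\subset\mathcal M_1(x)$. Hence $N(\mathcal T_1,1)\le(48\ell^2)^ne^{H_1}$. The proof for $\mathcal T_2$ is the same. $\blacksquare$

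*Proof of Lemma 2.* Take a net of $n^C\mathbb B$ with $e^{O(n\ell)}$ points such that each $x$ has a net point $\bar x$ with $\|\Phi(x-\bar x)\|_\infty\le1/m$. On the net, (3) follows from Hoeffding's inequality and a union bound. Likewise, (4) follows from Bernstein's inequality, since

$$\mathbb E\big(f(e_i(x))-f(e_i(x'))\big)^2\lesssim|\phi_i^\top(x-x')|.$$

The number of entries of $\Phi\bar x+\xi$ within $1/m$ of an integer is binomial with mean $2$. With the required probability, it is $O(n\ell)$ for all net points. On the other entries, $|f(e_i(x))-f(e_i(\bar x))|\lesssim1/m$. So $|Z(x)-Z(\bar x)|\lesssim\min\{\|v\|\sqrt{n\ell},\|v\|_\infty n\ell\}$, and both bounds extend to all points. $\blacksquare$

*Proof of Lemma 3.* For $|t|\le\theta$, we have $(1+t)^{1+\lambda}\le1+(1+\lambda)t+\frac{\lambda(1+\lambda)}{2(1-\theta)}t^2$. Hence

$$\int_{W>e^T}W\le e^{-\lambda T}\prod_i\int_I\rho_i^{1+\lambda}\le e^{\lambda\left(\frac{1+\lambda}{1-\theta}V-T\right)}.$$

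Since each $e(x)$ is uniform, replacing $W$ by $\widetilde W:=W1_{W\le e^T}$ costs at most twice this amount. It remains to bound the variance of $\int f(x,e(x))\widetilde W(e(x))\,d\nu$.

Suppose $\|\Gamma(x-x')\|>s$. Modulo $1$, the vector $e(x)-e(x')$ equals $\Phi(x'-x)$. The latter is independent of $e(x)$ and has independent Gaussian entries of variance at least $s^2$. By Poisson summation, each entry has density $1+O(e^{-2\pi^2s^2})$ modulo $1$. So $(e(x),e(x'))$ has density $1+O(e^{-2s^2})$ on $I^{2m}$, and the two integrands have covariance $O(e^{-2s^2})$.

For the other pairs, the covariance is at most $\int\widetilde W^2\le e^T$. The variance is therefore $O(\beta e^T+e^{-2s^2})$. $\blacksquare$

*Proof of Lemma 4.* (a) Take $\rho_b:=\sum_{j\le d+1}\mathbb E[P_j(U-b)]\,P_j$. This density integrates every polynomial of degree at most $d+1$ as $U-b$ does. The estimates follow from $\mathbb EP_j(U-b)=-b\Delta_j+O(b^2)$ for $j\ge1$.

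For (b) and (c), we use two facts about polynomials $p$ of degree at most $J$ on an interval of length $l$. The first is Markov's inequality, $\|p'\|_\infty\le2J^2\|p\|_\infty/l$. The second is that a linear functional $\Lambda$ with $|\Lambda p|\le\theta\|p\|_\infty$ is represented, against the uniform probability, by a function $h$ with $\|h\|_\infty\le(J+1)^2\theta$. Indeed, take $h=\sum_{j\le J}\Lambda(P_j)P_j$, with the $P_j$ rescaled to the interval.

(b) Let $\Lambda p:=\mathbb E[p(E-a)-p(E)]$. Taylor's formula and Markov's inequality give $|\Lambda p|\le(e^{2J^2|a|}-1)\|p\|_\infty$ on $I$. Also $\Lambda1=0$. So $\rho':=\rho+h$ is the required density.

(c) Let $F_k(t):=\mathbb Ee^{t(E_{b_k}+b_k)}$. On the complex disc $|t|\le\frac14$, we have $|F_1|\ge\frac12$ and $|F_1-F_2|\lesssim\bar b$. By (a) and Cauchy's estimates,

$$F_2(t)/F_1(t)=1+\sum_{j\ge d+2}g_jt^j,\qquad|g_j|\lesssim4^j\bar b.$$

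Let $\zeta_2$ be uniform on $[-R,R]$ with probability $1/m$, and zero otherwise. On $[-R,R]$, the functional $\Lambda p:=\sum_{j\ge d+2}g_j\mathbb Ep^{(j)}(\zeta_2)$ has a representing function with

$$\|h\|_\infty\lesssim J^2\,\bar b\,(4J^2/R)^{d+2}.$$

This is at most $1/m$ when the constant in $R$ is large. As $\Lambda1=0$, adding $h(t)\,dt/(2R)$ to the law of $\zeta_2$ gives a probability law, which we take for $\zeta_1$. By construction, $\mathbb Ee^{t\zeta_1}=(F_2/F_1)(t)\,\mathbb Ee^{t\zeta_2}+O(t^{J+1})$. Multiplying by $F_1$ proves the claim. $\blacksquare$

*Proof of Lemma 5.* Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$; this norm is submultiplicative. Suppose that $p$ separates the measures, with $|p|_1=1$. Put $\eta:=n^{-C'D}$ and $B:=n^C$. Then

$$0\le\int p\,d\mu_1\le\int p\,d\mu_2+2\eta\le2\eta.$$

Since $0<p\le B^D$ holds $\mu_1$-a.e., we get $\int p^2d\mu_1\le2\eta B^D$, and so $\mathbb Ep(X_1+X_1')^2\le3\eta B^D$. For some value $x$ of $X_1$, the polynomial $\tilde p:=p(x+\cdot)$ thus satisfies $\mathbb E\tilde p(X_1')^2\le3\eta B^D$.

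Expand $\tilde p$ in products of the orthonormal polynomials of the entries of $X_1'$. There are at most $(m+1)^D$ terms, with coefficients at most $\sqrt{3\eta B^D}$ in absolute value. An orthonormal polynomial of degree $j\ge1$ has norm at most $2$ in $L^2[-\frac14,\frac14]$. Its Legendre expansion on that interval shows that its coefficient norm is at most $K^j$, for an absolute constant $K$. Therefore

$$1=|p|_1\le(1+B)^D|\tilde p|_1\le\big(K(m+1)(1+B)\big)^D\sqrt{3\eta B^D},$$

which is false for $C'$ large enough. $\blacksquare$

## References

[1] V. Cambareri, C. Xu, and L. Jacques, "The rare eclipse problem on tiles: Quantised embeddings of disjoint convex sets," arXiv:1702.04664, 2017.

[2] A. S. Bandeira, D. G. Mixon, and B. Recht, "Compressive classification and the rare eclipse problem," arXiv:1404.3203, 2014.

[3] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," arXiv:1406.0022, 2014.

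[4] V. K. Goyal, M. Vetterli, and N. T. Thao, "Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations," *SIAM J. Math. Data Sci.*, vol. 4, 2022.

[6] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750, 2026.

[7] S. Dirksen, M. Genzel, L. Jacques, and A. Stollenwerk, "The separation capacity of random neural networks," *J. Mach. Learn. Res.*, vol. 23, 2022.

[8] P. Ghosal, S. Mahankali, and Y. Sun, "Randomly initialized one-layer neural networks make data linearly separable," arXiv:2205.11716, 2022.

[9] Y. Liu and J. Yang, "Two-layer random ReLU networks can separate disjoint classes," arXiv:2611.04211, 2026.

[10] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures & Algorithms*, vol. 3, 1992.

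[11] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

[12] J. Aspnes, R. Beigel, M. Furst, and S. Rudich, "The expressive power of voting polynomials," *Combinatorica*, vol. 14, 1994.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[14] R. G. Jarrett, "Bounds and expansions for Fisher information when the moments are known," *Biometrika*, vol. 71, 1984.

[15] S. Stein, "The symmetry function in a convex body," *Pacific J. Math.*, vol. 6, 1956.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
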